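# A Short Proof of the Tight Regret Bounds for Non-Parametric Contextual Brokerage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit repeated brokerage when the market value of an item is an unknown Lipschitz function of a $d$-dimensional context. Bachoc, Cesari, and Colomboni (2025a) showed that the minimax regret has order $T^{d/(d+2)}$ under full feedback and $T^{(d+2)/(d+4)}$ under limited feedback. We give a short, self-contained proof of both rates under the same assumptions. The two upper bounds follow from one pigeonhole count and need no adaptive partition of the context space. The two lower bounds follow from one application of Bayes' rule and need no information inequality. The bounds hold for every horizon, with constants that do not depend on $d$. We also recover the guarantees for the original algorithms, and we derive the tight $1/2$-approximation of the first-best from the triangle inequality.

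## 1 INTRODUCTION

In repeated brokerage, a broker meets a new pair of traders in every round and names a price. Each trader is willing to buy below their private valuation and to sell above it. The broker wants to maximize the surplus created by the trades. It is helped by a context, which carries information about the market value around which both valuations fluctuate.

Bachoc et al. (2025a) determined the minimax regret of this problem for Lipschitz market values and arbitrary context sequences. They considered two kinds of feedback: the valuations themselves, or only the traders' reactions to the price. This paper gives a simpler proof of their results.

### 1.1 Formal setting

**Online Protocol.** In each round $t=1,2,\dots$:

1. A context $x_t\in[0,1)^d$ is shown to the broker.
2. The broker posts $P_t\in[0,1]$, using the contexts so far, the past feedback, and a random seed independent of the valuations.
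3. The traders' hidden valuations $V_t,W_t$ produce the gain from trade $g(P_t,V_t,W_t)$, where
$$g(p,v,w):=|v-w|\,\mathbb I\{\min(v,w)\le p\le\max(v,w)\}.$$
4. The broker sees $V_t$ and $W_t$ (*full feedback*), or only $\mathbb I\{P_t\le V_t\}$ and $\mathbb I\{P_t\le W_t\}$ (*limited feedback*).

Fix $d\ge1$ and $M\ge1$. An *instance* is a deterministic sequence of contexts together with independent $[0,1]$-valued valuations $V_1,W_1,V_2,W_2,\dots$ such that:

- every valuation has a density bounded by $M$;
- $V_t$ and $W_t$ have the same mean $\mu_t$, called the *market value*;
- $|\mu_t-\mu_s|\le\|x_t-x_s\|_\infty$ for all $s,t$.

The regret of round $t$ and the worst-case regret are
$$r_t:=\sup_{p\in[0,1]}\mathbb E[g(p,V_t,W_t)]-\mathbb E[g(P_t,V_t,W_t)],\qquad R_T:=\sup_{\text{instances}}\ \sum_{t=1}^T r_t .$$
Note that $r_t\le1$. We write $[n]:=\{1,\dots,n\}$.

**Discussion on modeling assumptions.** This is the model of Bachoc et al. (2025a), including their normalization of the Lipschitz constant. Valuation laws may differ across traders and across rounds. Lower bounds require $M>1$, because for $M=1$ all valuations are uniform and the price $1/2$ has no regret.

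### 1.2 Our contributions

Our Theorems 1–6 correspond to the theorems with the same numbers in Bachoc et al. (2025a). No lemma of that paper is assumed.

1. Two nearest-neighbor rules achieve regret at most $15M\,T^{d/(d+2)}$ and $10M\,T^{(d+2)/(d+4)}$ (Theorems 1 and 3). Like the original algorithms, they know neither $T$ nor $M$. The original constants are $14\cdot2^dM$ and $223\cdot2^dM$.
2. A single lemma gives both matching lower bounds, for every $T$, every $M>1$, and every randomized algorithm (Theorems 2 and 4).
3. The $1/2$-approximation of the first-best and its tightness take a few lines each (Theorems 5 and 6).

Sections 2 and 3 contain the entire proof of the minimax rates. The original upper bounds are stated for two specific algorithms, BiAve and ExBis, so two short appendices cover these as well.

### 1.3 Related work

Bolić et al. (2024) introduced online brokerage. For identically distributed traders, they showed that the mean is an optimal price and that a pricing error has at most quadratic cost. Our hard densities are a variant of theirs, and their full-feedback lower bound also compares regret with a posterior variance. Bachoc et al. (2025b) extended the quadratic bound to traders with different laws. In a linear model, they explore with uniform prices whenever the past contexts say too little about the current one. Our limited-feedback rule is a metric version of that idea.

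The closest work is Bachoc et al. (2025a). We keep their bias–variance estimate and their lattice of repeated contexts. Their approximation theorem has a counterpart for identically distributed traders with fixed roles (Kang and Vondrák, 2019).

Among later papers, Zhao (2026) treats heavy-tailed valuations under full feedback and uses the differential form of identity (1) below. The non-parametric upper bounds there assume i.i.d. contexts and contain logarithmic factors. Coccia et al. (2026) study noiseless Lipschitz valuations with fixed roles. We are not aware of another proof of the two rates in the present model.

Our tools also have antecedents outside brokerage. Kulkarni and Posner (1995) bound the cumulative loss of nearest neighbors on arbitrary sequences through covering numbers. Kpotufe (2011) chooses the number of neighbors locally by balancing bias and variance. Bounding exploration by a covering number is familiar in reinforcement learning (Kakade et al., 2003). Hiding one independent bit per region is the method of Assouad (1983). The orthogonality of posterior increments is a classical tool in repeated games (Aumann and Maschler, 1995), and Harrison et al. (2012) track posteriors in pricing problems with an uninformative price.

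### 1.4 Techniques and challenges

The original upper bounds grow a dyadic tree, choose between estimates from a cell and from its parent, and then maximize the regret over all possible cell occupancies. Under limited feedback, each cell also has its own exploitation and exploration phases.

We replace this with one count: at most $k^{d+2}$ samples can arrive with fewer than $k^2$ earlier samples within distance $1/k$. Under limited feedback, this directly bounds the number of exploration rounds. Under full feedback, averaging on a fixed grid would lose a logarithm. Using the count for every $k$ avoids that loss.

The original lower bounds represent the valuations through auxiliary Bernoulli variables and conclude by appeal to a standard testing bound. We instead follow the posterior probability of one hidden bit. It is a martingale with small steps, and it moves only in informative rounds. Its second moment gives the bound, with no separate treatment of adaptivity or randomization.

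## 2 FULL FEEDBACK

We first relate regret to squared error. The formula for $g$ makes sense for all real arguments.

**Lemma 1.** *Let $V,W$ be independent bounded random variables with densities $f_V,f_W$ and common mean $\mu$. Then*
$$G(p):=\mathbb E[g(p,V,W)]=\int_{-\infty}^p(\mu-u)\bigl(f_V(u)+f_W(u)\bigr)\,du.\tag{1}$$
*In particular, $\mu$ maximizes $G$.*

*Proof.* Almost surely, neither valuation equals $p$, and then
$$g(p,V,W)=(W-V)\,\mathbb I\{V\le p\}+(V-W)\,\mathbb I\{W\le p\}.$$
Take expectations. By independence, we may replace $W$ by $\mu$ in the first term and $V$ by $\mu$ in the second. This gives (1). The integrand is nonnegative below $\mu$ and nonpositive above it. ∎

Thus $G(\mu)-G(p)$ is the integral of $|u-\mu|\,(f_V+f_W)(u)$ over the interval between $p$ and $\mu$. Suppose the densities of $V_t$ and $W_t$ lie in $[m,M]$ on $[0,1]$, where $m=0$ is always allowed. Since $P_t$ is independent of $(V_t,W_t)$, we get
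$$m\,\mathbb E[(P_t-\mu_t)^2]\le r_t\le M\,\mathbb E[(P_t-\mu_t)^2].\tag{2}$$

### 2.1 NeAve and regret upper bound

The upper bounds in both feedback models rest on the next two lemmas.

**Lemma 2.** *Let $k>0$. Let $S\subseteq[t-1]$ be a deterministic set of at least $k^2$ rounds, each satisfying $\|x_s-x_t\|_\infty\le1/k$. Suppose $P_t$ is the average of independent $[0,1]$-valued variables $(Y_s)_{s\in S}$ with $\mathbb E[Y_s]=\mu_s$. Then $r_t\le5M/(4k^2)$.*

*Proof.* As an estimate of $\mu_t$, the price has absolute bias at most $1/k$ and variance at most $1/(4k^2)$. Apply (2). ∎

Let $\mathcal E$ be the set of rounds in which the broker records a sample, and define
$$\mathcal N_t(k):=\{s\in\mathcal E:\ s<t,\ \|x_s-x_t\|_\infty\le1/k\}.$$
Call round $t$ *$k$-sparse* if $|\mathcal N_t(k)|<k^2$. A $k$-sparse round is also $k'$-sparse for every $k'\ge k$.

**Lemma 3.** *For every integer $k\ge1$, at most $k^{d+2}$ rounds of $\mathcal E$ are $k$-sparse.*

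*Proof.* Cut $[0,1)^d$ into $k^d$ cubes of side $1/k$. Among the rounds of $\mathcal E$ with context in a given cube, only the first $k^2$ can be $k$-sparse. ∎

We will also use that, for $D>2$,
$$\sum_{j=1}^Tj^{-2/D}\le\int_0^Tu^{-2/D}\,du=\frac{D}{D-2}\,T^{1-2/D}.\tag{3}$$

Under full feedback every round supplies a sample, so $\mathcal E$ contains all rounds.

> **Algorithm 1: NeAve (Neighbor average).** Post $P_1:=1/2$. In each round $t\ge2$:
>
> 1. Let $k_t$ be the largest integer $k\ge1$ such that $t$ is not $k$-sparse.
> 2. Post the average of $V_s$ over $s\in\mathcal N_t(k_t)$.

In words, NeAve uses the finest scale at which it has enough data. The integer $k_t$ exists because $k=1$ qualifies and no $k\ge\sqrt t$ does.

**Theorem 1.** *Under full feedback, for every $T\ge1$, NeAve satisfies*
$$R_T\le15M\,T^{\frac d{d+2}}.$$
*BiAve satisfies the same bound with $27$ in place of $15$.*

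For BiAve, see Appendix A.

*Proof.* Put $k_1:=1$. We have $r_t\le5M/(4k_t^2)$ for all $t$, by Lemma 2 if $t\ge2$ and by (2) if $t=1$.

A round with $k_t\le k$ is $2k$-sparse, so by Lemma 3 there are at most $(2k)^{d+2}$ such rounds. Hence the $j$-th smallest of $k_1,\dots,k_T$ is at least $\frac12j^{1/(d+2)}$. Summing in this order and using (3),
$$\sum_{t=1}^Tr_t\le5M\sum_{j=1}^Tj^{-\frac2{d+2}}\le15M\,T^{\frac d{d+2}}.\qquad∎$$

### 2.2 Regret lower bound: NeAve is optimal

Assume $M>1$ and set $\eta:=\min\{1/9,\,M-1\}$.

**Theorem 2.** *Under full feedback, for every $T\ge1$, every algorithm satisfies*
$$R_T\ge2^{-18}\eta^2\,T^{\frac d{d+2}}.$$

The following construction serves both feedback models. Fix an algorithm and an integer $k\ge1$, and put
$$\varepsilon:=\eta/k,\qquad h:=\mathbb I_{[1/8,\,1/4)}-\mathbb I_{[0,\,1/8)}.$$
Split $[T]$ into at most $k^d$ blocks of consecutive rounds. Give each block its own context in $\{0,\frac1k,\dots,\frac{k-1}k\}^d$ and its own independent fair bit $\sigma\in\{0,1\}$. Given the bits, all valuations are independent, and those of a block have density $1+\sigma\varepsilon h$ on $[0,1]$. After time $T$, continue with the context and density of the last block.

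These densities lie in $[1/2,M]$, and the market value in a block is
$$\mu_t=\tfrac12+\tfrac{\sigma\varepsilon}{64}.$$
Distinct contexts are at least $1/k$ apart, so every choice of bits gives a valid instance.

The *regret of a block* is the sum of its $r_t$, averaged over the bits. Thus $R_T$ is at least the sum of the block regrets. In the lower-bound proofs, expectations also average over the bits.

Under full feedback, call every round *informative*. Under limited feedback, call round $t$ informative if $P_t<1/4$.

**Lemma 4.** *In either feedback model, consider a block of length $n$ whose expected number of informative rounds is at most $k^2$. Its regret is at least $2^{-16}\eta^2\,n/k^2$.*

*Proof.* Let $\sigma$ be the bit of the block. Let $\mathcal F_t$ be generated by the broker's seed and the feedback before round $t$. The posterior $\pi_t:=\mathbb P(\sigma=1\mid\mathcal F_t)$ is a martingale, and it equals $1/2$ in the first round of the block.

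Fix a round $t$ of the block. Given $\mathcal F_t$ and $\sigma$, the price is fixed and $(V_t,W_t)$ has density
$$\bigl(1+\sigma\varepsilon h(v)\bigr)\bigl(1+\sigma\varepsilon h(w)\bigr).$$
This density equals $1$ if $\sigma=0$, and is within $3\varepsilon$ of $1$ if $\sigma=1$.

Let $\ell$ be the conditional likelihood ratio of the feedback of round $t$, for $\sigma=1$ against $\sigma=0$. Under full feedback, $\ell$ is the value of the $\sigma=1$ density at $(V_t,W_t)$. Under limited feedback, it is the average of that density over the rectangle identified by the two indicators. In both cases $|\ell-1|\le3\varepsilon$. If $t$ is not informative, then $\ell=1$, because $h$ integrates to zero on each side of $P_t$.

Bayes' rule gives $\pi_{t+1}=\pi_t\ell/(\pi_t\ell+1-\pi_t)$, so
$$|\pi_{t+1}-\pi_t|=\frac{\pi_t(1-\pi_t)}{\pi_t\ell+1-\pi_t}\,|\ell-1|\le3\varepsilon\,\mathbb I\{t\text{ is informative}\}.$$
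Martingale increments are orthogonal. Therefore, throughout the block,
$$\mathbb E\bigl[(\pi_t-\tfrac12)^2\bigr]\le9\varepsilon^2k^2=9\eta^2\le\tfrac19.$$
Since $P_t$ is $\mathcal F_t$-measurable,
$$\mathbb E[(P_t-\mu_t)^2]\ge\mathbb E[\operatorname{Var}(\mu_t\mid\mathcal F_t)]=\Bigl(\frac{\varepsilon}{64}\Bigr)^2\Bigl(\tfrac14-\mathbb E\bigl[(\pi_t-\tfrac12)^2\bigr]\Bigr)\ge2^{-15}\varepsilon^2.$$
Apply (2) with $m=1/2$, average over the bits, and sum over the block. ∎

*Proof of Theorem 2.* Take $k:=\lceil T^{1/(d+2)}\rceil\le2T^{1/(d+2)}$. Since $T\le k^d\cdot k^2$, we can choose all blocks of length at most $k^2$. Lemma 4 then applies to each of them, and
$$R_T\ge2^{-16}\eta^2\,T/k^2\ge2^{-18}\eta^2\,T^{\frac d{d+2}}.\qquad∎$$

## 3 LIMITED FEEDBACK

The same lemmas now settle the case in which the valuations stay hidden.

### 3.1 ExNe and regret upper bound

Let $U_1,U_2,\dots$ be independent uniform variables on $[0,1]$, drawn from the broker's seed. Posting $U_t$ reveals $Y_t:=\mathbb I\{U_t\le V_t\}$, whose mean is $\mathbb E[V_t]=\mu_t$. The algorithm pays for such a sample only when it has too few nearby.

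> **Algorithm 2: ExNe (Explore or average neighbors).** Start with $\mathcal E:=\varnothing$. In each round $t\ge1$, with $k_t:=\lfloor t^{1/(d+4)}\rfloor$:
>
> 1. If $t$ is $k_t$-sparse, *explore*: post $U_t$, record $Y_t$, and add $t$ to $\mathcal E$.
> 2. Otherwise, post the average of $Y_s$ over $s\in\mathcal N_t(k_t)$.

**Theorem 3.** *Under limited feedback, for every $T\ge1$, ExNe satisfies*
$$R_T\le10M\,T^{\frac{d+2}{d+4}}.$$
*ExBis satisfies the same bound with $19$ in place of $10$.*

For ExBis, see Appendix B.

*Proof.* An exploration round $t\le T$ is $k_t$-sparse, hence $k_T$-sparse. By Lemma 3 there are at most $k_T^{d+2}\le T^{(d+2)/(d+4)}$ such rounds, and each has regret at most $1$.

The set $\mathcal E$ depends only on the contexts, so Lemma 2 applies to every other round. Since $k_t\ge\frac12t^{1/(d+4)}$, it gives $r_t\le5M\,t^{-2/(d+4)}$. By (3) and $M\ge1$,
$$\sum_{t=1}^Tr_t\le\Bigl(1+\tfrac{25}3M\Bigr)T^{\frac{d+2}{d+4}}\le10M\,T^{\frac{d+2}{d+4}}.\qquad∎$$

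### 3.2 Regret lower bound: ExNe is optimal

As before, assume $M>1$ and let $\eta=\min\{1/9,\,M-1\}$.

**Theorem 4.** *Under limited feedback, for every $T\ge1$, every algorithm satisfies*
$$R_T\ge2^{-18}\eta^2\,T^{\frac{d+2}{d+4}}.$$

*Proof.* Use the construction of Section 2.2 with $k:=\lceil T^{1/(d+4)}\rceil\le2T^{1/(d+4)}$ and blocks of length at most $k^4$. Consider a block of length $n$, and let $I$ be its expected number of informative rounds.

If $I\le k^2$, its regret is at least $2^{-16}\eta^2n/k^2$ by Lemma 4.

Suppose instead that $I>k^2$. An informative round has $P_t<1/4$ and $\mu_t\ge1/2$. By (2) with $m=1/2$, the regret of the block is at least $I/32>k^2/32\ge n/(32k^2)$.

In both cases the regret of the block is at least $2^{-16}\eta^2n/k^2$. Summing over blocks,
$$R_T\ge2^{-16}\eta^2\,T/k^2\ge2^{-18}\eta^2\,T^{\frac{d+2}{d+4}}.\qquad∎$$

## 4 ½-APPROXIMATION OF FIRST-BEST

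The *first-best* oracle sees both valuations before choosing a price, so it earns $\max_pg(p,V,W)=|V-W|$.

**Theorem 5.** *Let $V,W$ be independent bounded random variables with densities and common mean $\mu$. Then*
$$\max_p\mathbb E[g(p,V,W)]=\mathbb E[g(\mu,V,W)]\ge\tfrac12\,\mathbb E|V-W|.$$

*Proof.* The equality is part of Lemma 1. A centered variable $Z$ satisfies $\mathbb E[Z^+]=\frac12\mathbb E|Z|$. So (1) and the triangle inequality give
$$G(\mu)=\mathbb E[(\mu-V)^+]+\mathbb E[(\mu-W)^+]=\frac{\mathbb E|V-\mu|+\mathbb E|W-\mu|}2\ge\frac{\mathbb E|V-W|}2.\qquad∎$$

The same formula shows that the factor cannot be improved.

**Theorem 6.** *For every $\varepsilon>0$, there are independent $[0,1]$-valued $V,W$ with bounded densities and a common mean $\mu$ such that*
$$\mathbb E[g(\mu,V,W)]\le\bigl(\tfrac12+\varepsilon\bigr)\,\mathbb E|V-W|.$$

*Proof.* We may assume $\varepsilon\le1/2$. Take $V$ uniform on $[0,1]$ and $W$ uniform on $[\frac12-\varepsilon,\frac12+\varepsilon]$. The formula above gives $G(\frac12)=\frac14(\frac12+\varepsilon)$. Jensen's inequality in $W$ gives $\mathbb E|V-W|\ge\mathbb E|V-\frac12|=\frac14$. ∎

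## 5 CONCLUSIONS AND FUTURE WORK

Once regret is compared with squared error, the minimax rates of Lipschitz contextual brokerage follow from a count of sparse rounds and a second-moment bound on a posterior. For fixed $M>1$, the upper and lower bounds agree up to a factor independent of both $T$ and $d$. They do not agree in their dependence on $M$, which we have not tried to optimize.

## A PROOF OF THEOREM 1 FOR BIAVE

The two appendices are not needed for the minimax rates. They keep the per-round estimates of Bachoc et al. (2025a), and replace the optimization over cell occupancies with the sorting step of Section 2.1.

**The algorithm.** BiAve maintains a partition of $[0,1)^d$ into dyadic cubes, starting from the whole cube. The *active* cell of round $t$ is the one containing $x_t$, and we write $1/k_t$ for its side. Bisecting a cell replaces it with its $2^d$ children.

Let $S_t$ be the set of earlier rounds with context in the active cell. Let $S_t'$ be the set of rounds with context in its parent, up to and including the round in which the parent was bisected. For the root, put $S'_t:=S_t$.

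BiAve posts $1/2$ in round $1$. In round $t\ge2$, it posts the average of $(V_s+W_s)/2$ over the larger of $S_t$ and $S_t'$, choosing $S_t$ in a tie. It then bisects the active cell if $|S_t|\ge k_t^2$.

**The bound.** For $t\ge2$, both sets are determined by the contexts, their contexts lie within $2/k_t$ of $x_t$, and $|S_t'|\ge(k_t/2)^2$. Lemma 2 gives $r_t\le5M/k_t^2$. This also holds for $t=1$, by (2).

A cell of side $1/q$ is active in at most $q^2+1\le2q^2$ rounds. So the number of rounds with $k_t\le k$ is at most
$$\sum_{q=2^i\le k}2q^{d+2}\le\tfrac{16}7\,k^{d+2}\le\bigl(\tfrac43k\bigr)^{d+2}.$$
The $j$-th smallest $k_t$ is therefore at least $\frac34j^{1/(d+2)}$. By (3),
$$R_T\le5M\cdot\tfrac{16}9\cdot3\,T^{\frac d{d+2}}\le27M\,T^{\frac d{d+2}}.\qquad∎$$

## B PROOF OF THEOREM 3 FOR EXBIS

**The algorithm.** We use the notation of Appendix A, but $S_t$ and $S_t'$ now contain only exploration rounds. These are the rounds in which $U_t$ is posted. Round $1$ is an exploration round and bisects the root.

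In round $t\ge2$, ExBis *exploits* if the active cell has been active in fewer than $k_t^4$ earlier exploitation rounds. It then posts the average of $\frac12(\mathbb I\{U_s\le V_s\}+\mathbb I\{U_s\le W_s\})$ over the larger of $S_t$ and $S_t'$. Otherwise it explores, and it bisects the active cell if $|S_t|\ge k_t^2-1$.

**The bound.** Again the sets are determined by the contexts and $|S_t'|\ge(k_t/2)^2$. By Lemma 2, an exploitation round has $r_t\le5M/k_t^2$.

A non-root cell of side $1/q$ is active in at most $q^2$ exploration rounds, all of which follow its $q^4$ exploitation rounds. As in the original analysis, we charge the former to the latter. This adds at most $1/k_t^2$ to each exploitation round.

The number of exploitation rounds with $k_t\le k$ is at most
$$\sum_{q=2^i\le k}q^{d+4}\le2k^{d+4}\le\bigl(\tfrac43k\bigr)^{d+4}.$$
Sorting these rounds as before, using (3), and adding round $1$, we get
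$$R_T\le1+(5M+1)\cdot\tfrac{16}9\cdot\tfrac53\,T^{\frac{d+2}{d+4}}\le19M\,T^{\frac{d+2}{d+4}}.\qquad∎$$

## References

Assouad, P. (1983). Deux remarques sur l'estimation. *Comptes Rendus de l'Académie des Sciences, Série I*, 296:1021–1024.

Aumann, R. J. and Maschler, M. (1995). *Repeated Games with Incomplete Information*. MIT Press.

Bachoc, F., Cesari, T., and Colomboni, R. (2025a). A tight regret analysis of non-parametric repeated contextual brokerage. In *AISTATS*, PMLR 258:2836–2844. arXiv:2503.02646.

Bachoc, F., Cesari, T., and Colomboni, R. (2025b). A parametric contextual online learning theory of brokerage. In *ICML*, PMLR 267:2293–2309. arXiv:2407.01566.

Bolić, N., Cesari, T., and Colomboni, R. (2024). An online learning theory of brokerage. In *AAMAS*, pages 216–224. arXiv:2310.12107.

Coccia, E., Bernasconi, M., and Celli, A. (2026). Nonparametric contextual online bilateral trade. arXiv:2602.12904.

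Harrison, J. M., Keskin, N. B., and Zeevi, A. (2012). Bayesian dynamic pricing policies: Learning and earning under a binary prior distribution. *Management Science*, 58(3):570–586.

Kakade, S., Kearns, M., and Langford, J. (2003). Exploration in metric state spaces. In *ICML*.

Kang, Z. Y. and Vondrák, J. (2019). Fixed-price approximations to optimal efficiency in bilateral trade. SSRN 3460336.

Kpotufe, S. (2011). $k$-NN regression adapts to local intrinsic dimension. In *Advances in Neural Information Processing Systems 24*. arXiv:1110.4300.

Kulkarni, S. R. and Posner, S. E. (1995). Rates of convergence of nearest neighbor estimation under arbitrary sampling. *IEEE Transactions on Information Theory*, 41(4):1028–1039.

Zhao, H. (2026). Bilateral trade under heavy-tailed valuations: Minimax regret without a variance bound. arXiv:2603.06851.
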